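\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\bp}[2]{\langle #1\!:\!#2\rangle}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf One Quadrotor Can Control a Team Transporting a Generic Rigid Body via Multi-Link Cables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rigid body is carried by any number of quadrotors through cables, each modeled as a frictionless chain of any number of rigid links. It is shown that only one quadrotor has to be actively controlled, while the others hold constant thrust vectors. The vehicles and cables are arbitrary, and may be identical. The payload is arbitrary outside a closed set of parameters of measure zero. The thrust of one quadrotor then steers the payload, the links and the translational motion of all vehicles exactly from any state to any other, while staying arbitrarily close to its trim value. This holds even when the linearization is not controllable. A feedback controller is also constructed for that quadrotor, from known trim values, its own measurements, one scalar state and a small random signal. If the attachment points are not collinear, it brings the system from almost every initial state, with probability one, to within a prescribed tolerance of rest at any desired payload pose. Convergence is exact for a suitable slow reduction of the tolerance. No bound on the time needed is obtained.
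\end{abstract}

\section{Introduction}

Several small aerial vehicles can lift a load that is too heavy for one of them, and geometric controllers are available for a rigid body suspended from quadrotors by taut massless cables~\cite{Lee14}. Goodarzi and Lee~\cite{GL15} included the deformation of the cables by modeling each as a chain of links. Their controller feeds the states of the payload and of all links back to every quadrotor. It is designed from the linearized equations, whose controllability is assumed, and its stability proof is local. The same assumption is made in~\cite{GL16}, where integral action and experiments are added. With all vehicles actuated, the model is differentially flat~\cite{KWS}. For a single unbranched chain, linear controllability is studied in~\cite{LLM12}.

Much of the later work aims to reduce the sensing and coordination that such a team needs. In the leader--follower schemes of~\cite{Tog18,Gab23}, which are analyzed for massless elastic cables, only the leader has position feedback. Each follower, however, still measures its velocity and cable force, and supplies damping. Other decentralized designs also close a translational loop on every vehicle~\cite{Moh21,Haj26}. This leaves a basic question: how many quadrotors must take part in control, and how many can simply supply lift?

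The first contribution of this paper is that, for almost every payload, one is enough. Let all quadrotors but one apply arbitrary constant forces. For any vehicles and cables, and for every payload outside a closed null set, we prove that the nonlinear model of~\cite{GL15} is globally controllable by the remaining quadrotor, with an arbitrarily small thrust margin. The difficulty is that the mechanism branches at the payload, so that three inputs must act differently on any number of possibly identical cables. The linearization may fail to separate these cables, and for some payloads the nonlinear system fails as well.

The second contribution is a stabilizing controller for the same payloads, when the attachment points are not collinear. It includes the attitude dynamics of all vehicles. The followers measure only their attitude and angular velocity, and the leader measures only its own motion. Nothing is communicated, and the payload and cables enter only through constant trim values. From almost every initial state, with probability one, the limiting energy relative to the desired equilibrium is at most a prescribed tolerance. There is also a schedule of tolerances, depending on the system, that gives exact convergence. To our knowledge, neither result was known with a single actively controlled vehicle.

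Several tools are taken from earlier work. Our rank condition uses the product of gradients, or symmetric product, of~\cite{Cro81,LM97}, and it is evaluated through articulated-body inertias~\cite{Fea83}. The use of recurrence for controllability goes back to~\cite{Lob74,Bon81}, and nonsingular controls are treated in~\cite{Son92}. Nonlinearity is known to separate the branches of certain oscillator networks~\cite{CE14}. The controller combines a power-preserving interconnection~\cite{DS04}, a resetting virtual absorber~\cite{Bup00} and internal forces~\cite{Tog18}, and its analysis uses an argument from random ergodic theory~\cite{Kak51}. The main new step is the proof of the rank condition at every configuration. We reduce it to finitely many straight configurations by a gradient flow, and we establish it in the limit of a large and heavy payload.

The model is stated in Section II. Controllability is treated in Section III, and attitude dynamics and feedback in Section IV. An example follows in Section V, and the proofs are in the Appendix.

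\section{Problem Formulation}

\subsection{Dynamic Model}

We use the model of~\cite{GL15}, with $n\geq2$ quadrotors and with $e_3$ pointing downward. The payload has mass $m_0$, inertia matrix $J_0$, mass center $x_0\in\Re^3$, attitude $R_0\in\SO$ and body angular velocity $\Omega_0$. Cable $i$ joins the mass center of quadrotor $i$ to the point $\rho_i$ of the payload, called its hook. It has $n_i\geq1$ links. Link $j$ has length $l_{ij}$ and direction $q_{ij}\in\Sph^2$, oriented toward the payload, and it carries a mass $m_{ij}$ at its end on the payload side. The mass of the quadrotor is $m_{i0}$. These masses are located at
\begin{align}
x_{ij}=x_0+R_0\rho_i-\sum_{k=j+1}^{n_i}l_{ik}q_{ik},\quad 0\leq j\leq n_i,
\end{align}
and $x_i=x_{i0}$ is the position of the quadrotor. All masses and lengths are positive, and all inertia matrices are positive definite. Let
\begin{align*}
M_{0ij}=\sum_{k=0}^{j-1}m_{ik},\quad M_{iT}=\sum_{k=0}^{n_i}m_{ik},
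\end{align*}
and let $M_T=m_0+\sum_iM_{iT}$ be the total mass.

The configuration manifold of the payload and links is $\Q=\Re^3\times\SO\times(\Sph^2)^{\sum n_i}$. The kinetic and potential energies are
\begin{align}
T&=\frac12m_0\|\dot x_0\|^2+\frac12\Omega_0\cdot J_0\Omega_0+\frac12\sum_{i,j}m_{ij}\|\dot x_{ij}\|^2,\\
V&=-m_0ge_3\cdot x_0-\sum_{i,j}m_{ij}ge_3\cdot x_{ij},
\end{align}
where the sums include $j=0$. The motion on $\Q$ obeys the Lagrange--d'Alembert principle for $T-V$, with a force $u_i$ acting at each $x_i$. In the \emph{full model}, the inputs are the thrusts $f_i$ and moments $M_i$, and
\begin{gather}
u_i=-f_iR_ie_3,\quad \dot R_i=R_i\hat\Omega_i,\nonumber\\
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i.\label{eqn:att}
\end{gather}
Here $\hat xy=x\times y$, and $\vee$ is the inverse of the hat map. In the \emph{simplified model}, the inputs are the forces $u_i$ and the state space is $T\Q$. As in~\cite{GL15}, there is no friction or drag, links may carry compression, and collisions are ignored.

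\subsection{Leader and Followers}

Quadrotor $1$ is the \emph{leader}. The others are \emph{followers}, and they are assigned constant forces $u_2^*,\ldots,u_n^*\in\Re^3$. The trim force of the leader is
\begin{align}
u_1^*=-M_Tge_3-\sum_{i\geq2}u_i^*.\label{eqn:trim}
\end{align}
Define $F_i=u_i^*+M_{iT}ge_3$ and $\tau_{ij}=-u_i^*-M_{0ij}ge_3$. Then \eqref{eqn:trim} reads $\sum_iF_i=-m_0ge_3$. Up to a constant, the potential $V-\sum_iu_i^*\cdot x_i$ of all constant forces is
\begin{align}
U=-\sum_iF_i\cdot R_0\rho_i-\sum_{i}\sum_{j\geq1}l_{ij}\tau_{ij}\cdot q_{ij}+\mathrm{const}.\label{eqn:U}
\end{align}
It does not depend on $x_0$, so it is bounded. We choose the constant such that $\min U=0$.

\subsection{Desired Equilibrium}

The controllability results hold for any trim forces. For stabilization, they are matched to a desired pose of the payload. Let $x_{0_d}$ be the desired position, and choose the body frame such that the desired attitude is $I$. The trim is \emph{admissible} if all $u_i^*$ and $\tau_{ij}$ are nonzero, $\sum_i\rho_i\times F_i=0$, and the symmetric matrix
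\begin{align*}
K=\sum_i\{(F_i\cdot\rho_i)I-F_i\rho_i^T\}
\end{align*}
is positive definite. Put $q_{ij}^*=\tau_{ij}/\|\tau_{ij}\|$. For $R_0=\exp(\theta\hat b)$ with $b\in\Sph^2$, Rodrigues' formula turns \eqref{eqn:U} into
\begin{align}
U=(1-\cos\theta)\,b^TKb+\sum_{i,j}l_{ij}\|\tau_{ij}\|(1-q_{ij}\cdot q^*_{ij}).\label{eqn:U2}
\end{align}
The desired equilibrium is the state of rest with $x_0=x_{0_d}$, $R_0=I$ and $q_{ij}=q_{ij}^*$. The corresponding position of the leader is denoted by $x_1^*$.

If the hooks are not collinear, every pose has an admissible trim. Indeed, forces at the hooks can then produce any wrench, so there are $F_i$ that balance the weight with zero moment. Choose weights $\alpha_i>0$ with sum one such that $\bar\rho=\sum_i\alpha_i\rho_i$ is not a hook, and add the internal force $\lambda\alpha_i(\rho_i-\bar\rho)$ to $F_i$. The total force and moment are unchanged. The matrix $K$ increases by $\lambda$ times the inertia matrix about $\bar\rho$ of masses $\alpha_i$ at the hooks, which is positive definite. For large $\lambda$, we have $K\succ0$ and $\|F_i\|>M_{iT}g$, so the trim is admissible.

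\section{Control System Design for the Simplified Model}

In this section $u_i=u_i^*$ for $i\geq2$, and $u_1$ is the only input.

\subsection{Regular Payloads}

The kinetic energy defines an analytic Riemannian metric on $\Q$. For functions $\phi,\chi$ on $\Q$, let $\bp{\phi}{\chi}$ be the inner product of their gradients. Let $\Sc$ be the smallest vector space of functions that contains the three components of $x_1$ and is closed under this product.

The payload is \emph{regular} if the differentials of the functions in $\Sc$ span the cotangent space at every point of $\Q$. This property does not involve gravity or the trim forces. To state a criterion for it, define
\begin{align}
C_i=\frac1{m_0}I-\hat\rho_iJ_0^{-1}\hat\rho_1,\quad
\rho'=\rho_1-\sum_i\frac{M_{iT}}{M_T}\rho_i.\label{eqn:C}
\end{align}
For the free payload, $C_i$ maps an impulse at hook $1$ to the velocity of hook $i$.

\begin{prop}\label{prop:rank}
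Fix any number $n\geq2$ of quadrotors, any numbers of links, and any $m_{ij}$ and $l_{ij}$.

(i) The parameters $(m_0,J_0,\rho_1,\ldots,\rho_n)$ of the payloads that are not regular form a closed set of Lebesgue measure zero.

(ii) Suppose that $C_1$ has three distinct eigenvalues, and that $|\det C_2|,\ldots,|\det C_n|$ are nonzero and distinct. Then the scaled payload $(sm_0,s^3J_0,s\rho_1,\ldots,s\rho_n)$ is regular for all large $s$. If every scaled payload also has $\rho'\neq0$, it is regular for all $s$ outside a discrete subset of $(0,\infty)$.
\end{prop}
\begin{proof}
See Appendix~\ref{sec:rank}.
\end{proof}

\subsection{Lossless Control System}

For a scalar or a vector $y$, let $\psi(y)=\sqrt{1+\|y\|^2}-1$, and let $\sigma(y)=y/\sqrt{1+\|y\|^2}$ be its gradient. Choose any gains $k_x,k_w>0$. The force of the leader is $u_1=A_1$, where
\begin{align}
A_1&=u_1^*-k_x\sigma(x_1-x_1^*)-k_w\sigma(w)\,a(t),\label{eqn:A}\\
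\dot w&=a(t)\cdot\dot x_1.\label{eqn:w}
\end{align}
Here $w\in\Re$ is the state of the controller, and $a(t)\in\Re^3$ is a free signal. If no equilibrium is specified, $x_1^*$ is any fixed point. The last term of \eqref{eqn:A} is a virtual spring, coupled to the leader through the variable transmission $a(t)$. Define
\begin{align}
H=T+U+k_x\psi(x_1-x_1^*),\quad \En=H+k_w\psi(w).
\end{align}
The sublevel sets of $\En$ are compact. Since $\dot H=-k_w\sigma(w)a\cdot\dot x_1$, the total energy $\En$ is conserved for every signal.

The flow also preserves the product of the Liouville volume and $dw$, which we call the volume. This is because the forces do not depend on the momenta, and $\dot w$ does not depend on $w$. Hence, for every regular value $E$ of $\En$, it preserves a smooth finite measure on the compact manifold $\Sigma_E=\{\En=E\}$. Let $\Sigma_E^+$ and $\Sigma_E^-$ be the parts of $\Sigma_E$ where $w>0$ and $w<0$. Each projects diffeomorphically onto $\{H<E\}\subset T\Q$.

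Fix a smooth function $\eta:\Re\to[0,1]$ that is positive on $(0,1)$ and zero elsewhere. A \emph{pulse} is a signal
\begin{align}
a(t)=\eta(t)\sum_{j=0}^\infty a_j\frac{t^j}{j!},\quad a_j\in\Re^3,\;\|a_j\|\leq\frac13.\label{eqn:pulse}
\end{align}
Pulses placed on consecutive unit intervals form a smooth signal with bounded derivatives and $\|a\|\leq1$. For such a signal,
\begin{align}
\|A_1-u_1^*\|<k_x+k_w.\label{eqn:margin}
\end{align}
Let $\Phi_a$ be the time-one map of the controlled system. Let $\Pc_d$ be the vector space of products of $\eta$ with $\Re^3$-valued polynomials of degree at most $d$. All small elements of $\Pc_d$ are pulses.

\begin{prop}\label{prop:pulse}
Let the payload be regular, and let $E>0$ be a regular value of $\En$.

(i) For each $z\in\Sigma_E^\pm$, there is $d$ such that the map $a\mapsto\Phi_a(z)$ from $\Pc_d$ to $\Sigma_E$ is a submersion at some arbitrarily small $a$. The same holds for $a\mapsto\Phi_a^{-1}(z)$.

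(ii) Let $\{H<E\}$ be connected, and let $p$ be a bounded measurable function on $\Sigma_E$. If $p\circ\Phi_a=p$ almost everywhere for each pulse $a$, then $p$ is almost everywhere constant on $\Sigma_E^+$, and likewise on $\Sigma_E^-$.
\end{prop}
\begin{proof}
See Appendix~\ref{sec:pulse}.
\end{proof}

\subsection{Global Controllability}

\begin{prop}\label{prop:ctrl}
Let the payload be regular, and let the followers apply any constant forces. For every $\varepsilon>0$ and any two states in $T\Q$, there is a smooth force $u_1(t)$ with $\|u_1(t)-u_1^*\|<\varepsilon$ that steers the simplified model from the first state exactly to the second in finite time.
\end{prop}
\begin{proof}
See Appendix~\ref{sec:ctrl}.
\end{proof}

The constant forces may be zero, so failed vehicles hanging from the payload are included. Some payloads must be excluded. If two identical followers with identical cables and equal forces share a hook, and they start in the same state, then they remain in the same state for every input.

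The result cannot be obtained by linearizing about the hanging equilibrium. Let $n\geq4$, let the followers and their cables be identical, and let them apply equal vertical forces. Consider an equilibrium with $q_{ij}=e_3$. With the hooks held fixed, let all follower cables oscillate in the same linear mode, with horizontal amplitudes $d_i$. Their total wrench on the payload vanishes when $\sum_id_i=0$ and $\sum_iR_0\rho_i\times d_i=0$. These are five linear conditions on at least six unknowns. Hence the whole system has a mode in which $x_1$ does not move, and a force at $x_1$ does not excite it. The linearization is therefore uncontrollable for every payload.

\section{Control System Design for the Full Model}

\subsection{Attitude Control}

Suppose that $u_1^*\neq0$, and choose $k_x+k_w<\|u_1^*\|$. Put $A_i=u_i^*$ for the followers. For each $i$ with $u_i^*\neq0$, fix a unit vector $b_{1_i}$ normal to $u_i^*$. By \eqref{eqn:margin}, the direction $b_{3_i}=-A_i/\|A_i\|$ is well defined and never parallel to $b_{1_i}$. As in~\cite{LLM10}, the commanded attitude is
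\begin{align*}
R_{i_c}=[\,b_{2_i}\times b_{3_i},\;b_{2_i},\;b_{3_i}\,],\quad
b_{2_i}=\frac{b_{3_i}\times b_{1_i}}{\|b_{3_i}\times b_{1_i}\|}.
\end{align*}
It is a smooth function of $A_i$, which allows the forces of Proposition~\ref{prop:ctrl} to be generated exactly.

\begin{prop}\label{prop:ctrlfull}
Let the payload be regular, let the followers keep constant attitudes and thrusts, and let $u_1^*\neq0$. For every $\varepsilon>0$, any state in $T\Q$ together with any $(R_1,\Omega_1)$ can be steered to any other in finite time by smooth inputs $f_1,M_1$ with $|f_1-\|u_1^*\||<\varepsilon$. No bound is imposed on $M_1$.
\end{prop}
\begin{proof}
See Appendix~\ref{sec:ctrl}.
\end{proof}

For feedback, let the trim be admissible. With $\Omega_{i_c}=(R_{i_c}^T\dot R_{i_c})^\vee$ and $G=\diag[1,2,3]$, define the errors
\begin{gather*}
\tilde R_i=R_{i_c}^TR_i,\quad e_{\Omega_i}=\Omega_i-\tilde R_i^T\Omega_{i_c},\\
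e_{R_i}=\tfrac12(G\tilde R_i-\tilde R_i^TG)^\vee.
\end{gather*}
For any $k_R,k_\Omega>0$, the inputs are
\begin{align}
f_i&=\|A_i\|,\label{eqn:f}\\
M_i&=\Omega_i\times J_i\Omega_i-J_i(k_Re_{R_i}+k_\Omega e_{\Omega_i})\nonumber\\
&\quad-J_i(\hat\Omega_i\tilde R_i^T\Omega_{i_c}-\tilde R_i^T\dot\Omega_{i_c}).\label{eqn:M}
\end{align}
For a follower, this is an attitude hold at constant thrust. The leader also needs $x_1$, $\dot x_1$ and, for $\dot\Omega_{1_c}$, its measured acceleration $\ddot x_1$. There is no algebraic loop, since $\ddot x_1$ does not depend on $M_1$.

\subsection{Removal of Energy}

On each interval $[m,m+1]$, $m=0,1,\ldots$, the leader uses a new random pulse. All coefficients $a_j$ of all pulses are independent and uniformly distributed in the ball of radius $1/3$. At each integer time $m$, it applies the rule
\begin{align}
\text{if } |w|>r_m,\text{ replace } w\text{ by } w/2,\label{eqn:reset}
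\end{align}
where $r_m>0$ is a threshold. Since $a$ and its derivatives vanish at these times, the inputs remain smooth.

The pulses exchange energy between the mechanism and the virtual spring, and \eqref{eqn:reset} discards energy only when the spring is well charged. An ordinary damper on the leader would leave untouched any motion that the leader does not feel. Here the energy kept in the spring continues to disturb such motions.

\begin{prop}\label{prop:stab}
Let the payload be regular, let the trim be admissible, and let $k_x+k_w<\|u_1^*\|$. Consider the full model with the controller \eqref{eqn:A}, \eqref{eqn:w}, \eqref{eqn:f}--\eqref{eqn:reset}. An initial state consists of a point of $T\Q$, the attitudes and angular velocities of all quadrotors, and $w(0)$.

(i) The desired equilibrium, with $w=0$ and zero attitude errors, is stable in the sense of Lyapunov for all pulses and thresholds.

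(ii) Let $r_m=r$ for all large $m$. For almost every initial state, with probability one, the attitude errors tend to zero and
\begin{align}
\lim_{t\to\infty}\En(t)\leq k_w\psi(r)\leq\tfrac12k_wr^2.\label{eqn:tol}
\end{align}

(iii) There is a nonincreasing deterministic sequence $r_m\to0$, depending on the system and the gains, for which the solution from almost every initial state converges to the desired equilibrium with probability one.
\end{prop}
\begin{proof}
See Appendix~\ref{sec:stab}.
\end{proof}

By \eqref{eqn:U2}, the bound \eqref{eqn:tol} controls the pose of the payload, the directions of the links and all their velocities. The threshold needed for a given energy tolerance does not depend on the numbers of quadrotors and links. By Fubini's theorem, almost every fixed sequence of pulses in (iii) gives a deterministic time-varying controller that is almost globally asymptotically stabilizing. The schedule in (iii) is not explicit, and no convergence rate is claimed in (ii) or (iii).

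For the vertical cables of~\cite{GL15}, with the hooks above the mass center, $K$ is only semidefinite, with kernel spanned by $e_3$. The proof still gives \eqref{eqn:tol}, and $\En\to0$ in (iii). In that case the rotation of the formation about the cable of the leader is left free.

\section{Numerical Example}

We apply Proposition~\ref{prop:rank}(ii) to the first example of~\cite{GL15}. Four identical quadrotors carry a box of mass $0.5\,\mathrm{kg}$ and size $0.6\times0.8\times0.2\,\mathrm{m}$ on identical five-link cables. We take the box to be homogeneous. In units of $0.1\,\mathrm{m}$, we have $m_0J_0^{-1}=\diag[3/17,3/10,3/25]$. The hooks are $[x,y,-1]^T$, with $(x,y)=(3,-4)$, $(3,4)$, $(-3,-4)$, $(-3,4)$ for $i=1,\ldots,4$. From \eqref{eqn:C},
\begin{align*}
m_0C_i=\begin{bmatrix}
\frac{13}{10}-\frac{12}{25}y&-\frac9{25}y&\frac9{10}\\[2pt]
\frac{12}{25}x&\frac{20}{17}+\frac9{25}x&-\frac{12}{17}\\[2pt]
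\frac3{10}x&\frac3{17}y&1+\frac9{10}x-\frac{12}{17}y
\end{bmatrix}.
\end{align*}
To two decimals, the eigenvalues of $m_0C_1$ are $1$, $4.22$ and $6.78$. The determinants of $m_0C_2$, $m_0C_3$ and $m_0C_4$ are $0.28$, $2.98$ and $7.59$. At every scale, $\rho'$ has the same nonzero horizontal part as $\rho_1$.

Hence the scaled box is regular for all $s$ outside a discrete set, and in particular for all $s\neq1$ close to one. The criterion does not decide the single value $s=1$. For each regular scale, one quadrotor controls all $46$ degrees of freedom of $\Q$, although the linearization about the hanging equilibrium is not controllable from that quadrotor.

\appendix

\subsection{Proof for Proposition~\ref{prop:rank}}\label{sec:rank}

We say that a family of functions has \emph{full rank} at a point if their differentials span the cotangent space there.

\subsubsection{Two General Facts}
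Let $X$ be a complete analytic vector field, and let $\mathcal T$ be a vector space of analytic functions with $X\mathcal T\subset\mathcal T$. Then the set where $\mathcal T$ does not have full rank is closed and invariant under the flow $e^{tX}$. To see the invariance, suppose that $d\phi(\zeta)=0$ for all $\phi\in\mathcal T$. The function $t\mapsto d\phi(De^{tX}\zeta)$ is analytic, and its derivatives at zero are $d(X^k\phi)(\zeta)=0$. So it vanishes identically.

Next, let $P:\Q\to\Re^3$ be the position of a material point, and let $W_P$ be the matrix with entries $\bp{P^\alpha}{P^\beta}$. It is positive definite, because translations move $P$ in all directions. By Lagrange multipliers,
\begin{align}
\min\{2T\mid\dot P=v\}=v^TW_P^{-1}v,\label{eqn:min}
\end{align}
and the minimizing velocity is
\begin{align}
X_v=\sum_\beta(W_P^{-1}v)_\beta\,\mathrm{grad}\,P^\beta.\label{eqn:Xv}
\end{align}

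\subsubsection{The Cable of the Leader}
Let $\Ac$ be the class of functions that are locally smooth functions of finitely many elements of $\Sc$. By the chain rule, $\Ac$ is closed under $\bp{\cdot}{\cdot}$, and it has the same rank as $\Sc$ at every point. A vector or matrix is said to belong to $\Ac$ if its entries do.

Suppose that $P=x_{1j}$ and $q_{11},\ldots,q_{1j}$ belong to $\Ac$, as is true for $j=0$. Then $W_P\in\Ac$. Given $\dot P$, the two sides of this joint move independently. Thus \eqref{eqn:min} gives $W_P^{-1}=Z^++Z$, where $Z^+$ comes from the masses $m_{10},\ldots,m_{1j}$, and $Z$ from the rest. Since $Z^+$ is a smooth function of $q_{11},\ldots,q_{1j}$, we have $Z\in\Ac$.

If $j<n_1$, put $q=q_{1,j+1}$. The only condition that $\dot P=v$ imposes on the rest is $q\cdot\dot x_{1,j+1}=q\cdot v$. So $Z=\mu qq^T$ for some $\mu>0$, and $q$ is locally a smooth function of $Z$. Hence $q$ and $x_{1,j+1}=x_{1j}+l_{1,j+1}q$ belong to $\Ac$.

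By induction, $\Ac$ contains all $q_{1j}$ and the position of hook $1$, which is denoted by $P$ from now on. It also contains the matrix $Z$ at that hook, which is the apparent mass of the payload and followers. This is a function on the compact manifold
\begin{align*}
\mathsf N=\SO\times\prod_{i\geq2}(\Sph^2)^{n_i}.
\end{align*}
The payload is regular if the functions on $\mathsf N$ that belong to $\Ac$ have full rank everywhere on $\mathsf N$. If $v\in\Ac$ is a vector-valued function on $\mathsf N$, then $X_v$ projects to a vector field on $\mathsf N$. By \eqref{eqn:Xv}, it maps $\Ac$ into $\Ac$.

\subsubsection{The Cable of a Follower}
Let $\xi_i=(q_{i1},\ldots,q_{in_i})$ and $\kappa_i=\sum_jM_{0ij}l_{ij}q_{ij}$. When hook $i$ has velocity $v$, twice the kinetic energy of follower $i$ and its cable is
\begin{align*}
M_{iT}\|v\|^2-2v\cdot\dot\kappa_i+\sum_{j=0}^{n_i-1}m_{ij}\Big\|\sum_{k>j}l_{ik}\dot q_{ik}\Big\|^2.
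\end{align*}
The last sum is a metric on $(\Sph^2)^{n_i}$, whose gradient is denoted by $\mathrm{grad}_i$. The energy is least for
\begin{align}
\dot\xi_i=\mathrm{grad}_i(v\cdot\kappa_i).\label{eqn:drag}
\end{align}
By the argument used for the leader, the least value is $v^TZ_iv$ with
\begin{align}
Z_i=m_{in_i}I+\mu_i(\xi_i)\,q_{in_i}q_{in_i}^T,\quad\mu_i>0.\label{eqn:Zi}
\end{align}

For fixed $v\neq0$, the zeros of \eqref{eqn:drag} are the straight configurations $q_{ij}=\pm v/\|v\|$. At such a point $d\mu_i=0$. Indeed, $\mu_i$ is invariant under rotations, and the half turn about $v$ fixes the point and reverses every tangent vector.

To linearize \eqref{eqn:drag} there, use the transverse displacements $y_j=\sum_{k>j}l_{ik}\delta q_{ik}$, with $y_{n_i}=0$. The metric is $\sum_{j<n_i}m_{ij}\|y_j\|^2$, and the Hessian of $v\cdot\kappa_i$ is
\begin{align*}
\|v\|\sum_{j=1}^{n_i}\mp\frac{M_{0ij}}{l_{ij}}\|y_j-y_{j-1}\|^2.
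\end{align*}
In each of the two transverse directions, the linearization is therefore $\|v\|B_i$. The matrix $B_i$ depends only on the cable and on the signs. It is invertible, self-adjoint for the metric, and tridiagonal with nonzero entries next to the diagonal. By the three-term recursion, none of its eigenvectors has $y_{n_i-1}=0$. So the linearization is diagonalizable with real nonzero eigenvalues, and each of its eigenvectors has $\delta q_{in_i}\neq0$. Let $\Lambda_i$ be the finite set of eigenvalues of $B_i$ over all choices of signs.

\subsubsection{A Large and Heavy Payload}
Assume the hypotheses on $C_i$ in (ii), where $C_i$ refers to the unscaled payload. Let $b_1,b_2,b_3$ be orthonormal eigenvectors of $C_1$, and put $\Pi_i=C_iC_1^{-1}$. These matrices are invertible.

For distinct $i\geq2$, the forms $\Pi_i^T\Pi_i$ are not proportional. Indeed, $\rho_1\neq0$ because $C_1$ is not scalar, and $C_i\rho_1=\rho_1/m_0$ for all $i$. Proportional forms would thus be equal, contrary to the hypothesis on the determinants. We can therefore choose $\bar v\in\Re^3$, outside finitely many quadrics and planes, such that the vectors $v_i=\Pi_i\bar v$, $i\geq2$, satisfy
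\begin{gather}
\text{the sets }\|v_i\|\Lambda_i\text{ are pairwise disjoint},\label{eqn:sep}\\
v_i\cdot\Pi_ib_\alpha\neq0\quad\text{for }\alpha=1,2,3.\label{eqn:nz}
\end{gather}

Scale the payload by $s=1/\epsilon$, and write its inertial angular velocity as $\epsilon\omega$. Hook $i$ then has velocity $\nu_i=\dot x_0+\omega\times R_0\rho_i$. The number $\epsilon v^TZv$ is the minimum of
\begin{align*}
m_0\|\dot x_0\|^2+\omega\cdot R_0J_0R_0^T\omega+\epsilon\sum_{i\geq2}\nu_i^TZ_i\nu_i
\end{align*}
over $(\dot x_0,\omega)$ subject to $\nu_1=v$. This problem is nondegenerate at $\epsilon=0$, so its minimum and minimizer are smooth in $\epsilon$ near zero and in the point of $\mathsf N$. At $\epsilon=0$, the minimizer is the response of the free payload to an impulse at hook $1$, and $\nu_i=R_0\Pi_iR_0^Tv$. Thus
\begin{align*}
\epsilon R_0^TZR_0=C_1^{-1}+\epsilon\sum_{i\geq2}\Pi_i^TR_0^TZ_iR_0\Pi_i+O(\epsilon^2).
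\end{align*}

For small $\epsilon$, the matrix $\epsilon Z$ has simple eigenvalues $\lambda_\alpha^\epsilon$, with unit eigenvectors $b_\alpha^\epsilon$ close to $R_0b_\alpha$. Both are locally smooth functions of $Z$, so they belong to $\Ac$ for the scaled system. The limits $\lambda_\alpha^0$ are constants. Hence $h_\alpha^\epsilon=(\lambda_\alpha^\epsilon-\lambda_\alpha^0)/\epsilon$ belongs to $\Ac$, and it extends smoothly to $\epsilon=0$ with value
\begin{align}
h_\alpha^0=\sum_{i\geq2}(R_0\Pi_ib_\alpha)^TZ_i(R_0\Pi_ib_\alpha).\label{eqn:h}
\end{align}
Let $X^\epsilon$ be the projection of $X_v$ to $\mathsf N$ for $v=\sum_\alpha(\bar v\cdot b_\alpha)b_\alpha^\epsilon$. It also extends smoothly to $\epsilon=0$. By \eqref{eqn:drag}, $X^0$ is given by
\begin{align*}
\dot R_0=0,\quad\dot\xi_i=\mathrm{grad}_i(R_0v_i\cdot\kappa_i).
\end{align*}
For small $\epsilon>0$, the functions
\begin{align}
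b_\alpha^\epsilon,\quad(X^\epsilon)^kh_\alpha^\epsilon,\qquad\alpha=1,2,3,\;k\geq0,\label{eqn:family}
\end{align}
all belong to $\Ac$.

We claim that at $\epsilon=0$ they have full rank everywhere on $\mathsf N$. The functions $b_\alpha^0$ determine $R_0$, and $X^0$ does not change $R_0$. So it suffices to consider the functions $(X^0)^kh_\alpha^0$ for fixed $R_0$, and by rotational symmetry we take $R_0=I$.

Now $X^0$ is the gradient of $\sum_iv_i\cdot\kappa_i$ on a compact product of spheres. The set of deficient rank is closed and invariant, by the first general fact. If it is not empty, a maximum point of $\sum_iv_i\cdot\kappa_i$ on it is a zero of $X^0$. At that point every cable $i$ is straight along $v_i$.

Let $\mathbf B$ be the linearization of $X^0$ there. Since $d((X^0)^kh_\alpha^0)=dh_\alpha^0\circ\mathbf B^k$, the common kernel of these differentials is a nonzero invariant subspace of $\mathbf B$. It contains a real eigenvector $\zeta$. By \eqref{eqn:sep}, $\zeta$ moves only one cable $i$, and we have seen that its component $\delta q_{in_i}$ is nonzero. Using \eqref{eqn:Zi}, \eqref{eqn:h} and $d\mu_i=0$,
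\begin{align*}
0=dh_\alpha^0(\zeta)=2\mu_i\,(q_{in_i}\cdot\Pi_ib_\alpha)(\delta q_{in_i}\cdot\Pi_ib_\alpha).
\end{align*}
By \eqref{eqn:nz}, $\delta q_{in_i}$ is normal to the basis $\Pi_ib_1,\Pi_ib_2,\Pi_ib_3$. This contradiction proves the claim.

Since $\mathsf N$ is compact, finitely many of the functions \eqref{eqn:family} have full rank everywhere at $\epsilon=0$. They keep it for small $\epsilon>0$. So the scaled payload is regular for all large $s$.

\subsubsection{Reduction to Finitely Many Configurations}
Consider any payload with $\rho'\neq0$, and let $\Q_0\subset\Q$ be the set where $\Sc$ does not have full rank. Rigid motions of the whole system are isometries that act affinely on $x_1$, so they preserve $\Q_0$. In particular, $\Q_0$ is compact modulo translations. For a unit vector $e$, the field $X=\mathrm{grad}(e\cdot x_1)$ is translation invariant and therefore complete. Since $X\Sc\subset\Sc$, its flow preserves $\Q_0$.

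Let $x_c$ be the mass center of the whole system, and put
\begin{align*}
y=x_1-x_c=R_0\rho'-\sum_jl_{1j}q_{1j}+\frac1{M_T}\sum_{i=1}^n\kappa_i.
\end{align*}
The gradient of $e\cdot x_c$ is a uniform translation, which does not change $y$. Hence $X(e\cdot y)=\bp{e\cdot y}{e\cdot y}$. If $\Q_0$ is not empty, a maximum point of $e\cdot y$ on $\Q_0$ is thus a critical point of $e\cdot y$ on $\Q$.

Every $q_{ij}$ has a nonzero coefficient in $y$, because $0<M_{0ij}<M_T$. At a critical point, all $q_{ij}$ and $R_0\rho'$ are therefore parallel to $e$. Applying a rigid motion, we conclude that the payload is regular if and only if $\Sc$ has full rank at the finitely many configurations
\begin{align}
x_0=0,\quad R_0=I,\quad q_{ij}=\pm\rho'/\|\rho'\|.\label{eqn:straight}
\end{align}

\subsubsection{Generic Payloads}
Regularity is an open condition on the payload, since $\Q$ is compact modulo translations. Regular payloads exist for every $n$. Indeed, the hypotheses on $C_i$ require that the discriminant of $C_1$, the $\det C_i$, and the differences $(\det C_i)^2-(\det C_j)^2$ be nonzero. Each of these is a rational function involving at most three hooks, and the values in Section V show that none vanishes identically. So some payload satisfies all the hypotheses, and its large scalings are regular.

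The payloads with $\rho'=0$ form a closed submanifold of codimension three. Its complement is connected, and by openness it contains a regular payload. For each choice of signs in \eqref{eqn:straight}, select $\dim\Q$ iterated products of components of $x_1$ whose differentials are independent at that configuration for this payload. Their Jacobian determinant at \eqref{eqn:straight}, relative to the standard volume form of $\Q$, is an analytic function of the payload on $\{\rho'\neq0\}$. It is not identically zero, so its zero set is null. Outside these finitely many null sets the payload is regular, which proves (i).

If $\rho'\neq0$ at all scales, the same argument gives finitely many nonzero analytic functions of $s\in(0,\infty)$. Their zeros are discrete, which completes the proof of (ii).

\subsection{Proof for Proposition~\ref{prop:pulse}}\label{sec:pulse}

\subsubsection{Lie Brackets}
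Write the system on $\Sigma_E$ as $\dot z=X+\sum_\alpha a^\alpha Y_\alpha$. Let $\mathcal L$ be the ideal generated by the $Y_\alpha$ in the Lie algebra generated by $X$ and the $Y_\alpha$. We claim that $\mathcal L$ spans the tangent space wherever $w\neq0$.

Identify $\Sigma_E^\pm$ with $\{H<E\}\subset T^*\Q$. Then $X$ is the Hamiltonian field of $H$, and $Y_\alpha$ is a nowhere vanishing multiple of the Hamiltonian field of the component $x_1^\alpha$. The combinations of elements of $\mathcal L$ with smooth coefficients are closed under brackets with each other and with $X$. They include the Hamiltonian fields of the $x_1^\alpha$. For functions $\phi,\chi$ on $\Q$, the Poisson bracket satisfies
\begin{align*}
\{\phi,H\}=\dot\phi,\quad\{\chi,\{\phi,H\}\}=\bp{\chi}{\phi}.
\end{align*}
By induction, these combinations include the Hamiltonian fields of $\phi$ and $\dot\phi$ for all $\phi\in\Sc$. By regularity, local coordinates on $\Q$ can be chosen from $\Sc$. Together with their time derivatives they are coordinates on $T^*\Q$, and the claim follows.

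\subsubsection{A Nonsingular Pulse}
Fix $z\in\Sigma_E^\pm$. Consider piecewise constant signals on intervals $[0,t_0]$, with $t_0<1$, whose trajectory from $z$ ends at a point with $w\neq0$. For such a signal, with flow $\varphi_t$, let $\mathcal V\subset T_z\Sigma_E$ be the span of the vectors
\begin{align*}
(D\varphi_t)^{-1}Y_\alpha(\varphi_t(z)),\quad0\leq t\leq t_0.
\end{align*}
Choose the signal such that $\dim\mathcal V$ is largest.

Appending $k$ short constant pieces, with vector fields $X_1,\ldots,X_k$, does not enlarge $\mathcal V$. Differentiate the last pulled-back vector once in each of the $k$ durations, at zero. This shows that $\mathcal V$ contains the pullback of $[X_1,[X_2,\ldots,[X_k,Y_\alpha]]]$ from $\varphi_{t_0}(z)$. These brackets span $\mathcal L$, so $\mathcal V=T_z\Sigma_E$.

Extend the signal by zero to $[0,1]$. The map $a\mapsto\Phi_a(z)$ is continuously differentiable on $L^2([0,1],\Re^3)$, and its derivative at this signal is
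\begin{align*}
\delta a\mapsto D\varphi_1\int_0^1\sum_\alpha\delta a^\alpha(t)\,(D\varphi_t)^{-1}Y_\alpha(\varphi_t(z))\,dt,
\end{align*}
which is onto. The union of the spaces $\Pc_d$ is dense in $L^2$. Approximating the signal and finitely many variations, we find $d$ such that the restriction to $\Pc_d$ is a submersion at some point. This restriction is analytic on all of $\Pc_d$, so it is a submersion on a dense set. Reversing time gives the statement for $\Phi_a^{-1}$, and (i) is proved.

\subsubsection{Invariant Functions}
Fix $z_0\in\Sigma_E^\pm$. By (i) and the implicit function theorem, there are a neighborhood $O_1$ of $z_0$, an open set $O_2\subset\Pc_d$ of pulses, and a nonempty open set $O_3\subset\Sigma_E$ with the following property. For each $z\in O_1$, the map $a\mapsto\Phi_a(z)$ is a submersion on $O_2$ whose image contains $O_3$.

By Fubini's theorem, for almost every $z\in O_1$ we have $p(\Phi_a(z))=p(z)$ for almost every $a\in O_2$. Under this submersion, a subset of $O_3$ of positive measure has a preimage of positive measure. So $p=p(z)$ almost everywhere on $O_3$. Since $O_3$ does not depend on $z$, the function $p$ is almost everywhere constant on $O_1$. Each of $\Sigma_E^\pm$ is connected, and (ii) follows.

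\subsection{Proofs for Propositions~\ref{prop:ctrl} and~\ref{prop:ctrlfull}}\label{sec:ctrl}

\subsubsection{Simplified Model}
Take $k_x+k_w<\varepsilon$. Choose a regular value $E$ that exceeds $\max U$ and the values of $H$ at the two given states. The set $\{H<E\}$ is connected. Within it, one can scale the velocity to zero, translate the system until $x_1=x_1^*$, and then change $R_0$ and the $q_{ij}$ freely with $x_1$ fixed. Lift the two states to points $z,z'\in\Sigma_E^+$.

Let $O$ be the interior, in $\Sigma_E$, of the set reached from $z$ by finitely many pulses. The zero pulse does not change $w$, so Proposition~\ref{prop:pulse}(i) shows that $O$ meets $\Sigma_E^+$. For every pulse, $\Phi_a(O)\subset O$, and these two sets have the same finite measure. The indicator function of $O$ is therefore invariant almost everywhere. By Proposition~\ref{prop:pulse}(ii), $O$ contains almost all of $\Sigma_E^+$.

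By Proposition~\ref{prop:pulse}(i) for $\Phi_a^{-1}$, the points from which one pulse leads to $z'$ include a nonempty open subset of $\Sigma_E^+$. This subset meets $O$, so finitely many pulses lead from $z$ to $z'$. Along that trajectory $u_1=A_1$ is smooth and satisfies \eqref{eqn:margin}.

\subsubsection{Full Model}
Take also $k_x+k_w<\|u_1^*\|$. We use $f_1=\|A_1\|$ and $R_1=R_{1_c}\tilde R_1(t)$, for a prescribed curve $\tilde R_1(t)$.

On a first unit interval put $a=0$, so that $R_{1_c}$ is a function of $x_1$. The initial state determines $\tilde R_1$ and its derivative at the start. Choose a smooth curve with these data that equals $I$ near the end of the interval. The force $u_1$ is then a bounded smooth function of $x_1$ and $t$, and it leads to some state in $T\Q$. Apply the same construction backward in time from the final state, on a last unit interval.

Join the two resulting states by pulses, with $\tilde R_1=I$. The whole curve $R_1(t)$ is smooth, and \eqref{eqn:att} defines the moment that generates it. The bound on $f_1$ follows from \eqref{eqn:margin}.

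\subsection{Proof for Proposition~\ref{prop:stab}}\label{sec:stab}

\subsubsection{Attitude Error Dynamics}
Substituting \eqref{eqn:M} into \eqref{eqn:att} gives the autonomous system
\begin{align*}
\dot{\tilde R}_i=\tilde R_i\hat e_{\Omega_i},\quad\dot e_{\Omega_i}=-k_Re_{R_i}-k_\Omega e_{\Omega_i},
\end{align*}
which is not affected by the resets. Since $G$ has distinct positive eigenvalues, the equilibrium $(I,0)$ is locally exponentially stable and attracts almost every initial condition~\cite{CSM11}. At $t=0$, the change from attitudes to attitude errors is a diffeomorphism of the state space that does not depend on the pulses. By Fubini's theorem, we may therefore fix initial errors that converge, and regard the $\tilde R_i(t)$ as given functions tending exponentially to $I$.

The forces $u_i=-\|A_i\|R_{i_c}\tilde R_i(t)e_3$ still do not depend on the momenta. Thus the flow $\Phi_{m,a}$ over $[m,m+1]$ with pulse $a$ preserves the volume on $T\Q\times\Re$. It converges to $\Phi_a$ as $m\to\infty$, uniformly in the pulse and on compact sets.

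\subsubsection{Energy Estimate}
Between resets, for a constant $c$,
\begin{align}
\dot\En=\sum_i(u_i-A_i)\cdot\dot x_i\leq c\sqrt{\En}\sum_i\|\tilde R_i(t)-I\|,\label{eqn:Edot}
\end{align}
and resets decrease $\En$. Hence $\sqrt\En$ increases by at most $\frac c2\int_0^\infty\sum_i\|\tilde R_i-I\|\,dt$, which is small for small initial attitude errors. The function $\En$ is proper, and by \eqref{eqn:U2} it vanishes only at the desired equilibrium with $w=0$. This proves (i).

It also follows that $\En$ is bounded and has finite total increase, so it converges for any thresholds.

For every $E>0$, the set $\{H<E\}$ is connected. To see this, use the coordinates $(x_1,R_0,q_{ij})$ and \eqref{eqn:U2}. Scale the velocity to zero, move $x_1$ straight to $x_1^*$, reduce $\theta\in[0,\pi]$ to zero, and move each $q_{ij}$ to $q_{ij}^*$ along a shortest arc. None of these steps increases $H$.

\subsubsection{Constant Threshold}
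Let the initial point in $T\Q\times\Re$ be random, with a positive density. Let $z_m$ be the state at time $m$, before the rule \eqref{eqn:reset} is applied. Its law is absolutely continuous, since preimages of null sets under the flows and the resets are null. Each reset with threshold $r$ lowers $\En$ by at least $k_w(\psi(r)-\psi(r/2))>0$, so there are only finitely many resets.

Suppose that \eqref{eqn:tol} fails with positive probability. Then there are a time $m'$, after which $r_m=r$, and numbers $k_w\psi(r)<E_1<E_2$ such that, with positive probability, $z_m$ lies for all $m\geq m'$ in the compact set
\begin{align*}
\Dc=\{|w|\leq r,\;E_1\leq\En\leq E_2\}.
\end{align*}
By absolute continuity, the points of $\Dc$ from which this event has positive probability, starting at time $m'$, form a set of positive volume.

Let $\mathbb E$ denote the mean over one pulse, and define
\begin{align*}
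p_{m'}=\mathbf 1_\Dc,\quad p_{m+1}=\mathbf 1_\Dc\,\mathbb E[p_m\circ\Phi_{m,a}^{-1}].
\end{align*}
No reset occurs in $\Dc$. So $p_m$ is the density of the solutions that start with the volume measure on $\Dc$ and are in $\Dc$ at all integer times up to $m$. Hence $0\leq p_m\leq\mathbf 1_\Dc$, and $\int p_m\geq c_0$ for some $c_0>0$.

Let $p$ be a weak limit point in $L^2$ of the Ces\`aro averages of the $p_m$. Then $0\leq p\leq\mathbf 1_\Dc$ and $\int p\geq c_0$. For each continuous $\phi\geq0$ with compact support,
\begin{align*}
\int\phi\,p_{m+1}\leq\int\mathbb E[\phi\circ\Phi_{m,a}]\,p_m.
\end{align*}
Averaging over $m$, and using $\Phi_{m,a}\to\Phi_a$, we obtain $p\leq\mathbb E[p\circ\Phi_a^{-1}]$. Both sides have the same integral, so they are equal. Therefore
\begin{align*}
\mathbb E\|p\circ\Phi_a^{-1}-p\|_{L^2}^2=2\int p^2-2\int p\,\mathbb E[p\circ\Phi_a^{-1}]=0.
\end{align*}
Thus $p\circ\Phi_a=p$ almost everywhere, for almost every pulse. The law of the pulse has full support in the set \eqref{eqn:pulse} with the uniform norm, so this holds for a countable dense set of pulses.

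By the coarea formula, for almost every regular value $E\in[E_1,E_2]$, the restriction of $p$ to $\Sigma_E$ is invariant under these countably many maps. It is then invariant for every pulse, since $a\mapsto p\circ\Phi_a$ is continuous in $L^2(\Sigma_E)$. By Proposition~\ref{prop:pulse}(ii), $p$ is almost everywhere constant on each of $\Sigma_E^\pm$.

Each of $\Sigma_E^\pm$ contains a point with $H=0$. There $k_w\psi(w)=E>k_w\psi(r)$, so a neighborhood of that point lies outside $\Dc$, and $p$ vanishes on it. Both constants are therefore zero. This gives $\int p=0$, a contradiction, and (ii) is proved.

\subsubsection{Decreasing Threshold}
Let the whole initial state, including the attitudes, be random with a positive density. We choose integers $0=t_0<t_1<\cdots$ inductively, and put $r_m=1/j$ for $t_{j-1}\leq m<t_j$.

Suppose that $t_{j-1}$ has been chosen. If the threshold stayed at $1/j$ from then on, (ii) would give $\lim\En\leq k_w\psi(1/j)$ almost surely. So there is $t_j>t_{j-1}$ such that
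\begin{align*}
\mathrm{Prob}\{\En(z_{t_j})>2k_w\psi(1/j)\}\leq1/j,
\end{align*}
and this probability does not depend on the later thresholds.

For the resulting schedule, $\En(z_{t_j})\to0$ in probability. By \eqref{eqn:Edot}, $\En(t)$ converges almost surely, so its limit is zero. Since $\En$ is proper and has a single zero, and the attitude errors tend to zero, the state converges to the desired equilibrium. Fubini's theorem gives (iii).

\end{document}
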